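# Convexity Cuts Without 0-1 Variables: A Superexponential Lower Bound for the Generalized Lattice Point Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Glover and Klingman proposed convexity (or intersection) cuts for linear programs whose solutions must be extreme points of a polytope $Q$, as an alternative to introducing 0-1 variables. We show that no choice of convex sets makes this strategy efficient in general. For every $n$ divisible by 32 there is a nondegenerate problem with $n$ variables, of size polynomial in $n$, that requires more than $n^{3n}$ convexity cuts. The cuts may use any tableaus and any convex sets with no extreme point of $Q$ in their interiors. The natural 0-1 formulation of the same problem is solved by polynomially many Gomory cuts from primal feasible tableaus. The lower bound persists when branching and disjunctive cuts are allowed, provided the disjunctions have at most a prescribed polynomial number of terms. We also show that when $Q$ has $m$ inequalities, and $m$ exceeds a fixed power of $n$, the worst-case number of convexity cuts needed is $m^{\Theta(n)}$.

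## 1. Introduction

The generalized lattice point (GLP) problem of Charnes asks for the best extreme point of a polytope $Q$ that satisfies given linear side constraints. Glover and Klingman [13] attacked it with the convexity cuts of Tui [23], Young [24], Balas [1] and Glover [11]. They identified an admissible convex set for every infeasible basic solution, and they enlarged this set when $Q$ has special structure. They also remarked that their cuts are generally stronger than the Gomory cuts [14] of a 0-1 formulation.

It is natural to ask how much could be gained from better convex sets, and whether an advantage in single cuts carries over to the number of cuts needed. Our main theorem gives problems on which every choice of admissible sets requires superexponentially many cuts, while the 0-1 formulation requires fewer cuts than it has 0-1 variables.

The closest earlier results concern restricted families of cuts. Exponential lower bounds for 0-1 programs are due to Pudlák [20] for Chvátal–Gomory cuts, to Dash [6] for split cuts, and to Filmus, Hrubeš and Lauria [10] for arbitrary inferences from a small number of inequalities. Dash, Dobbs, Günlük, Nowicki and Świrszcz [7] showed that exponentially many split sets may be needed to cover a lattice-free set. We borrow their idea of bounding a derivation by a covering. It is also known that new 0-1 variables can help split cuts [5, 8], although the standard example [5] yields to a single convexity cut.¹

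The main obstacle here is that $Q$ has only finitely many extreme points, so a great variety of convex sets avoid them. We overcome it in two steps. First, we show that a polyhedron with few facets that covers much of our relaxed feasible region must contain a substantial piece of a face of a certain product of polygons. Second, we bend the facets of this product so that every such piece acquires an extreme point. The bending costs only polynomially many inequalities.²

## 2. Problem Statement

Let $P=\{x\in R^n: Ax\le b\}$ and $Q=\{x\in R^n: Dx\le d\}$, where $Q$ is bounded and $D$ has $m$ rows. Let $Q^*$ be the set of extreme points of $Q$. We consider the GLP problem in the form

$$\text{Minimize } cx \quad\text{subject to } x\in P\cap Q^*. \tag{1}$$

This is the case $q=n$ of the problem in [13], where $x$ must lie on a face of dimension $n-q$.³ The *relaxed problem* replaces $Q^*$ by $Q$. We write $c^*$ for the optimal value of (1) and $c_0$ for that of the relaxed problem.

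Put $u=d-Dx$. We call $Q$ *nondegenerate* if exactly $n$ components of $u$ vanish at each extreme point. In that case (1) has the *0-1 formulation*

$$\text{Minimize } cx\quad\text{subject to } x\in P\cap Q,\quad u_i\le \bar u_i(1-z_i)\ \ (i=1,\dots,m),\quad \sum_i z_i\ge n,\quad z\in\{0,1\}^m, \tag{2}$$

where $\bar u_i>0$ is any upper bound for $u_i$ on $Q$.

All norms below are Euclidean. We use John's theorem [18] in the following form: a convex body $K\subset R^e$ satisfies $x^c+E\subset K\subset x^c+eE$ for some point $x^c$ and some ellipsoid $E$ centered at 0. In particular, the product of the semi-axes of $E$ is at least $(2e)^{-e}\operatorname{vol}K$.

## 3. Convexity Cuts and Coverings: Preliminaries

Call a convex set *free* if its interior contains no point of $Q^*$. All the sets proposed in [13] for computing cuts are free.⁴ An *$N$-set* is a free set that is the intersection of at most $N$ closed half spaces.

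Consider any tableau for the current constraints, with nonbasic variables $t_1,\dots,t_n$. Suppose its basic solution is interior to a free set $R$. Choose numbers $t_j^*\in(0,\infty]$ such that the $j$th edge of the cone $t\ge0$ stays in $R$ up to $t_j=t_j^*$. The associated *convexity cut* is

$$\sum_j t_j/t_j^*\ge 1 .$$

Every point that this cut removes lies in $T=\{x: t\ge 0,\ \sum_j t_j/t_j^*\le1\}$. Since $T$ is contained in the closure of $R$, it is an $(n+1)$-set, however complicated $R$ may be.

This suggests a more general notion. An *$N$-derivation* is a finite rooted tree with a region $X\subset R^n$ at each node, the region at the root being $P\cap Q$. Each node other than a leaf names an $N$-set $T$, and the regions of its children must together contain $X\setminus T$. The derivation *closes the fraction $\theta$ of the gap* if $cx\ge c_0+\theta(c^*-c_0)$ throughout the region of every leaf.

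For $N>n$, each of the following is one step of an $N$-derivation:

1. Adjoining a convexity cut from any tableau and any free set.
2. Adjoining any inequality that holds at all points of $Q^*$ satisfying a chosen $N-1$ of the current constraints. This includes every cut valid for the points of $Q^*$ in a tableau cone, such as those obtained by negative edge extension [12].
3. Replacing $X$ by $\operatorname{conv}(X\setminus\operatorname{int}T)$. This adjoins all cuts from a disjunction of $N$ inequalities valid for $Q^*$, using all current constraints.
4. Branching on such a disjunction, or subdividing $X$ in any manner (take $T=\emptyset$).

We shall count only the *distinct* sets named, so a set may be reused without charge.

## 4. Determining a Hard GLP Problem

The first candidate for $Q$ is the unit cube. It fails, because the interiors of the $n$ free slabs $0\le x_j\le 1$ cover all of $Q\setminus Q^*$. A product of polygons has many more extreme points, but it fails for a similar reason: the cylinders over a triangulation of one polygon are free and cover the product.

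Any direction in which the extreme points take few values likewise gives a small cover by free slabs. The extreme points of a suitable $Q$ must therefore meet even exponentially thin sets, although $Q$ has only polynomially many facets. Our main result says that this can be arranged.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n$ be a positive multiple of 32 and let $N>n$ be an integer. Then there is a problem (1) with rational data of total encoding length at most $N^C$, with $Q$ nondegenerate, with exactly one feasible point, and with $c_0<c^*$, such that:*

*(a) Every $N$-derivation that closes the fraction $1/N$ of the gap names more than $N^{3n}$ distinct $N$-sets. In particular, more than $N^{3n}$ convexity cuts from free sets are needed to close this fraction.*

*(b) At most $m-n$ Gomory mixed integer cuts, each read from a primal feasible tableau, reduce the linear relaxation of (2) to a single point, which is feasible for (2).*

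Part (b) is easy. The rest of this section and most of the next are devoted to part (a).

### A Product of Polygons

Set

$$p=n/2,\qquad s=n/32,\qquad r=n-s,\qquad k=N^{14},\qquad \beta=k^5,$$

and fix a prime $\lambda$ with $65nk\le\lambda\le130nk$. Let $G$ be the polygon in the $(\xi,\omega)$ plane with vertices $(j,\lambda j^2)$, $j=0,\dots,k+1$. It is defined by

$$\omega-\lambda\big((2j+1)\xi-j(j+1)\big)\ge0\quad(j=0,\dots,k),\qquad \lambda(k+1)\xi-\omega\ge0 .$$

Each edge of $G$ has a direction $(1,\lambda i)$, where $i$ is an integer with $1\le i\le 2k+1$.

Let $H=G^p\subset R^n$. We write $x=(\xi_1,\omega_1,\dots,\xi_p,\omega_p)$ and call each pair $(\xi_i,\omega_i)$ a *block*. The polytope $H$ is simple, lies in the nonnegative orthant, and has 0 as an extreme point. Its $\mu=p(k+2)<nk$ facets are given by the above inequalities in the various blocks. We denote these inequalities by $g_j(x)\ge0$, $j=1,\dots,\mu$. Their coefficients are integers.

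The number $\beta$ serves as a common crude bound. It exceeds $100n^2$, $2k^2$, $\mu$, $\sqrt n\,\lambda$, the diameter of $H$, the lengths of the gradients of the $g_j$, and the lengths of the edge directions.

For $j=1,\dots,k$ let $\tau_j(\xi,\omega)=\omega/\lambda-2j\xi+j^2$. This affine function has the value $(i-j)^2$ at the vertex $(i,\lambda i^2)$, so

$$(\xi-j)^2\le\tau_j(\xi,\omega)\le k^2\quad\text{on }G. \tag{3}$$

Define the parallelograms

$$G_j=\{(\xi,\omega): |\xi-j|\le 1/2,\ \ 1\le\tau_j(\xi,\omega)\le2\}.$$

For $|\xi-j|\le1/2$, the lower boundary of $G$ is $\tau_j=|\xi-j|$, and the upper boundary is $\tau_j=\xi(k+1-\xi)+(\xi-j)^2>2$. Hence $G_j\subset\operatorname{int}G$.

For $J\in\{1,\dots,k\}^p$, we call $G_{J_1}\times\dots\times G_{J_p}$ the *cell* with index $J$. The $k^p$ cells have disjoint interiors, and each has volume $\lambda^p$.

The first step toward the theorem is the following.

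**Lemma 1.** *Let $T$ be an intersection of at most $N$ closed half spaces that meets at least $k^{n/4}$ cells and satisfies $\operatorname{vol}(T\cap H)\ge1$. Then some $r$-dimensional face of $H$ contains a compact convex set $K$ such that $\operatorname{vol}_rK\ge\beta^{-67n}$ and $T$ contains the ball of radius $\beta^{-3n}$ about each point of $K$.*

**Proof.** Let $x^c+E\subset T\cap H$ be given by John's theorem. The semi-axes of $E$ are at most $\beta$, and their product is at least $\beta^{-n}$. Thus each is at least $\beta^{-2n}$. Fewer than $s$ of them are less than $\beta^{-63}$, since otherwise the product would be less than $\beta^{-63s+(n-s)}=\beta^{-n}$. Let $W$ be the span of the remaining axes. Then $W$ has codimension at most $s-1$, and $E$ contains every vector of $W$ of length at most $\beta^{-63}$.

Put $\eta=2/\beta$, $T'=(1-\eta)T+\eta x^c$ and $K'=T'\cap H$. Then

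$$T'+\eta E\subset T. \tag{4}$$

The polytope $K'$ contains $(1-\eta)(T\cap H)+\eta x^c$, so $\operatorname{vol}K'\ge(1-\eta)^n\ge1/2$.

*Step 1. Some extreme point of $K'$ lies on more than $n/8$ facets of $H$.*

Suppose $T$ meets the cell $J$ at a point $y$. By (3), the affine function $\sum_i\tau_{J_i}(\xi_i,\omega_i)$ is at most $2p+\eta pk^2\le3p$ at the point $(1-\eta)y+\eta x^c$ of $K'$. It is therefore at most $3p$ at some extreme point of $K'$. By (3) again, that extreme point satisfies $\sum_i(\xi_i-J_i)^2\le3p$.

For every real $\xi$ we have $\sum_{j\in Z}e^{-(\xi-j)^2}\le1+\sqrt\pi<3$. Hence the number of indices $J$ served by one extreme point is at most

$$\sum_{J\in Z^p}\exp\Big(3p-\sum_i(\xi_i-J_i)^2\Big)\le(3e^3)^p<8^n .$$

So $K'$ has at least $k^{n/4}/8^n$ extreme points.

Each extreme point is determined by $n$ active constraints. If none lay on more than $n/8$ facets of $H$, there would be at most $(N+1)^n(\mu+1)^{n/8}\le(N+1)^n(nk)^{n/8}$ of them. Comparing the two counts gives

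$$k\le 8^8(N+1)^8n<2^{25}N^9\le N^{14},$$

which is a contradiction.

*Step 2. A subset of $T\cap H$ that is a cylinder in $s$ directions.*

Let $\bar x$ be the point found in Step 1. It lies on more than $4s$ facets of $H$, at most two from each block. Choose $2s$ of these facets from different blocks. Their inward unit normals $\nu_1,\dots,\nu_{2s}$ are orthonormal, so the subspace

$$L=W\cap\Big\{\sum_ih_i\nu_i:\ \sum_ih_i=0\Big\}$$

has dimension at least $(2s-1)-(s-1)=s$. With $\rho=\beta^{-66}$, define

$$K_0=\bar x+\rho(K'-\bar x)\subset K',\qquad K_1=(K_0+L)\cap H .$$

Since $K_0\subset K_1$, we have $\operatorname{vol}K_1\ge\rho^n/2$.

Let $y=y_0+h\in K_1$, where $y_0\in K_0$ and $h=\sum h_i\nu_i\in L$. Because $y\in H$,

$$0\le\nu_i\cdot(y-\bar x)\le\rho\beta+h_i\quad\text{for each } i.$$

The $h_i$ sum to zero, so $\sum|h_i|\le4s\rho\beta\le\beta^{-64}$. As $h\in W$, it follows that $h\in\beta^{-1}E$. By (4),

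$$K_1+\beta^{-1}E\subset T'+\eta E\subset T .$$

Thus $T$ contains the ball of radius $\beta^{-3n}$ about every point of $K_1$.

*Step 3. Descent to a face.*

Let $F$ be a face of $H$ of dimension $e>r$. Since $e+\dim L>n$, some nonzero $h\in L$ is parallel to $F$. A point of $K_1\cap F$ moved in the direction $h$ stays in $K_1$ until it reaches a facet of $F$. Hence the orthogonal projection of $K_1\cap F$ along $h$ is covered by the projections of the sets $K_1\cap F'$, where $F'$ ranges over the facets of $F$. Chords of $H$ have length at most $\beta$, so

$$\operatorname{vol}_e(K_1\cap F)\le\beta\sum_{F'}\operatorname{vol}_{e-1}(K_1\cap F').$$

The sum has at most $\beta$ terms, so one of them is at least $\beta^{-2}\operatorname{vol}_e(K_1\cap F)$. Starting with $F=H$ and repeating this $s$ times, we reach an $r$-dimensional face $F$ with

$$\operatorname{vol}_r(K_1\cap F)\ge\beta^{-2s}\rho^n/2\ge\beta^{-67n}.$$

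The set $K=K_1\cap F$ has the required properties. ∎

## 5. Implementation of the Construction

Lemma 1 tells us where the extreme points of $Q$ are needed. Two tasks remain:

1. To mark a point in every set $K$ of the kind described in the lemma, using only polynomially many hyperplanes.
2. To perturb $H$ so that an extreme point appears next to every marked point.

### Marking the Faces

For $f=1,\dots,64\mu$, let $a_f$ be the row vector with components $a_{fi}\in\{1,\dots,\lambda-1\}$ determined by

$$(f+i)\,a_{fi}\equiv1 \pmod\lambda,\qquad i=1,\dots,n.$$

This is possible because $64\mu+n<\lambda$. Modulo $\lambda$, the $a_f$ are the rows of a Cauchy matrix, so every square submatrix is nonsingular. Also $|a_f|\le\beta$, and $0\le a_fx\le\beta^2$ on $H$.

Divide these linear forms among the facets of $H$, giving 64 to each. An $r$-dimensional face $F$ lies on exactly $s$ facets. We say that their $64s=2n$ forms *belong to* $F$.

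Parametrize the affine hull of $F$ by $x=x^F+\Gamma w$, $w\in R^r$, where $x^F$ is an extreme point of $F$. The matrix $\Gamma$ has two unit columns for each block in which $F$ has the factor $G$. It has one column, the edge direction $(1,\lambda i)$, for each block in which the factor is an edge. The columns are orthogonal, with lengths between 1 and $\beta$. Modulo $\lambda$ they are distinct unit vectors. Consequently,

$$\text{any } r \text{ of the vectors } a_f\Gamma \text{ have a nonzero integer determinant.} \tag{5}$$

Given a finite set $Y$ of real numbers, call a point $x$ in the relative interior of an $r$-dimensional face $F$ *marked* if $a_fx\in Y$ for at least $r$ of the forms belonging to $F$.

**Lemma 2.** *There is a set $Y\subset[0,\beta^2]$, consisting of at most $\beta^{166}$ integer multiples of $\beta^{-75n}$, with the following property. Every compact convex subset $K$ of an $r$-dimensional face of $H$ with $\operatorname{vol}_rK\ge\beta^{-67n}$ contains a marked point.*

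**Proof.** We work in the coordinates $w$, writing $\hat F$ and $\hat K$ for the sets that correspond to $F$ and $K$. Let $B$ be the unit ball of $R^r$. Then $\hat F\subset\beta B$ and $\operatorname{vol}\hat K\ge\beta^{-68n}$.

*Step 1. Reduction to finitely many ellipsoids.*

A *test ellipsoid* for $F$ is a set $w_0+MB\subset\hat F$ such that $|\det M|\ge\beta^{-70n}$ and the entries of $w_0$ and $M$ are integer multiples of $\beta^{-71n}$. Necessarily $|w_0|\le\beta$ and $\|M\|\le\beta$. There are at most $\beta^n$ faces, and each of at most $2n^2$ entries has at most $\beta^{72n}$ possible values. So the total number of test ellipsoids is at most $\beta^{145n^3}$. This is less than $2^\beta$, since $\beta=N^{70}$.

By John's theorem, $\hat K$ contains an ellipsoid $w_1+M_1B$ with $|\det M_1|\ge\beta^{-69n}$. Since $\|M_1\|\le\beta$, the least singular value $\sigma$ of $M_1$ is at least $\beta^{-70n}$.

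Round the entries of $w_1$ and $M_1/2$ to multiples of $\beta^{-71n}$, obtaining $w_0$ and $M$. Both errors have norm at most $\sigma/8$. Each singular value of $M$ is then at least one quarter of the corresponding singular value of $M_1$, so $|\det M|\ge\beta^{-70n}$. Moreover,

$$w_0+MB+\tfrac{\sigma}{4}B\ \subset\ w_1+\tfrac12M_1B+\tfrac\sigma2B\ \subset\ \hat K .$$

Thus $\hat K$ contains a test ellipsoid together with its neighborhood of radius $\beta^{-70n}/4$.

*Step 2. Choosing $r$ forms for a given test ellipsoid.*

Fix a test ellipsoid. For the $2n$ forms belonging to $F$, put $b_f=a_f\Gamma M$, so that $|b_f|\le\beta^3$. For a set $I$ of at most $r$ of these forms, let $V(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by the $b_f$, $f\in I$. For disjoint sets we have $V(I\cup I')\le V(I)V(I')$.

By (5), $V(I)\ge\beta^{-70n}$ when $|I|=r$. Extending a smaller set to one of size $r$ shows that $V(I)\ge\beta^{-73n}$ whenever $|I|\le r$.

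Call $I$ *thin* if $1\le|I|\le r$ and $V(I)<\beta^{-160|I|}$. A thin set has fewer than $73n/160<r/2$ elements. Hence the union of two disjoint thin sets is thin. Let $I_0$ be a thin set of greatest size, or the empty set if there is none. No thin set is disjoint from $I_0$. Choose a set $\Phi$ of $r$ forms that belong to $F$ and are not in $I_0$. Then $\Phi$ has no thin subset.

Let $Z\subset[0,\beta^2]^r$ be the image of the test ellipsoid under the invertible affine map

$$w\mapsto\big(a_f(x^F+\Gamma w)\big)_{f\in\Phi}.$$

Let $\kappa_e$ be the volume of the unit ball of $R^e$. An inscribed double cone shows that $\kappa_e\ge2\kappa_{e-1}/e$. For a uniformly distributed point of $Z$, the coordinates in a nonempty set $I\subset\Phi$ therefore have a joint density bounded by

$$\frac{\kappa_{r-|I|}}{\kappa_r\,V(I)}\le(n\beta^{160})^{|I|}\le\beta^{161|I|}. \tag{6}$$

*Step 3. A random choice of $Y$.*

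Draw $r$ lists, each of $\ell=\beta^{164}$ numbers, independently and uniformly from $[0,\beta^2]$. Form the $\ell^r$ vectors whose $i$th component is taken from the $i$th list, and let $S$ be the number of them that lie in $Z$. Each lies in $Z$ with probability $\theta=\operatorname{vol}Z/\beta^{2r}$, so $\mathbb E S=\ell^r\theta$.

Consider two of the vectors that use the same list entries in precisely the positions $I$. Given the first vector, the probability that the second lies in $Z$ is the volume of a section of $Z$ divided by $\beta^{2(r-|I|)}$. By (6), this is at most $\theta\beta^{163|I|}$. There are at most $\ell^{2r-|I|}$ such ordered pairs. Hence

$$\mathbb E S^2\le\sum_{I\subset\Phi}\ell^{2r-|I|}\theta^2\beta^{163|I|}=(\mathbb E S)^2(1+1/\beta)^r\le2(\mathbb E S)^2 .$$

By the Cauchy–Schwarz inequality, $S>0$ with probability at least $1/2$.

Repeat the drawing $\beta$ times independently, using the same drawings for all test ellipsoids. A given test ellipsoid is missed every time with probability at most $2^{-\beta}$. By the count in Step 1, there is an outcome in which none is missed every time. Fix such an outcome. It consists of at most $r\beta^{165}\le\beta^{166}$ numbers. Let $Y$ be obtained by rounding each of them down to a multiple of $\beta^{-75n}$.

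Before rounding, each test ellipsoid contains a point at which all the forms in its set $\Phi$ take drawn values. The matrix $(a_f\Gamma)_{f\in\Phi}$ has norm at most $\beta^3$, so by (5) its inverse has norm at most $\beta^{3n}$. Rounding the values therefore moves the point by at most $\beta^{-71n}<\beta^{-70n}/4$. For the test ellipsoid found in Step 1, the new point is interior to $\hat K$. It corresponds to a marked point of $K$. ∎

### Creating the Extreme Points

Fix $Y$ as in Lemma 2, and put $\varepsilon=\beta^{-90n}$. For $j=1,\dots,\mu$, let

$$\varphi_j(x)=\sum_f\sum_{\gamma\in Y}\max(0,\ a_fx-\gamma),$$

where $f$ ranges over the 64 forms of the $j$th facet. Define

$$Q'=\{x:\ g_j(x)\ge\varepsilon\varphi_j(x),\ j=1,\dots,\mu\}\subset H .$$

Each inner sum is a convex piecewise linear function of the single quantity $a_fx$, with at most $|Y|+1$ pieces. Thus $\varphi_j$ is the maximum of at most $(|Y|+1)^{64}$ affine functions. It follows that $Q'$ is a polytope $\{x: Dx\le d'\}$ with $m\le\mu(|Y|+1)^{64}=N^{O(1)}$ inequalities, whose coefficients have $O(n\log N)$ bits.

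Each $\varphi_j$ vanishes at 0 and has Lipschitz constant at most $64|Y|\beta\le\beta^{168}$. In particular, $\varphi_j\le\beta^{169}$ on $H$.

**Lemma 3.** *Every marked point is within distance $\beta^{-82n}$ of an extreme point of $Q'$.*

**Proof.** Let $x^\circ$ be a marked point of the face $F$. Let $I$ index the $s$ facets containing $F$. Let $\Phi$ be a set of $r$ forms belonging to $F$ for which $\gamma_f=a_fx^\circ\in Y$. Consider the equations

$$g_j(x)=\varepsilon\varphi_j(x)\quad(j\in I),\qquad a_fx=\gamma_f\quad(f\in\Phi). \tag{7}$$

Let $\Lambda$ be the $n\times n$ integer matrix whose rows are the gradients of the $g_j$, $j\in I$, and the $a_f$, $f\in\Phi$. It is nonsingular by (5). Its rows have length at most $\beta$, so $|\det\Lambda|\le\beta^n$ and $\|\Lambda^{-1}\|\le\beta^{2n}$. System (7) is equivalent to

$$x=x^\circ+\varepsilon\Lambda^{-1}\binom{(\varphi_j(x))_{j\in I}}{0}.$$

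The right side has Lipschitz constant at most $\varepsilon\beta^{2n+169}\le1/2$. By the contraction principle, (7) has exactly one solution $x'$, and

$$|x'-x^\circ|\le2\varepsilon\beta^{2n+170}\le\beta^{-82n},$$

where we have used $n\ge32$.

For $j\notin I$, the number $g_j(x^\circ)$ is positive, and by Cramer's rule it is an integer multiple of $\beta^{-75n}/|\det\Lambda|$. Hence

$$g_j(x')\ge\beta^{-76n}-\beta^{1-82n}>\varepsilon\beta^{170}\ge\varepsilon\varphi_j(x').$$

Thus $x'\in Q'$.

Now suppose $x'\pm h\in Q'$. For $j\in I$, the concave function $g_j-\varepsilon\varphi_j$ vanishes at $x'$ and is nonnegative at $x'\pm h$. It therefore vanishes on the whole segment, and every convex summand of $\varphi_j$ is affine there. For $f\in\Phi$, the summand $\max(0,a_fx-\gamma_f)$ has its break at $x'$, so it is affine on the segment only if $a_fh=0$. Hence $x'+h$ also solves (7), and $h=0$. This shows that $x'$ is extreme. ∎

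### Proof of Theorem 1

*The polytope $Q$.* We remove degeneracy by the perturbation of Charnes [4], setting

$$Q=\{x:\ Dx\le d'+(\delta,\delta^2,\dots,\delta^m)^T\}.$$

For any basis, the slack of each constraint not used to determine the basic solution is a nonzero polynomial in $\delta$, with coefficients of polynomial encoding length. So we may take $\delta=2^{-N^{O(1)}}$ small enough that:

- $Q$ is nondegenerate;
- every basis feasible for $Q$ is feasible for $Q'$;
- no basic solution moves by more than $\beta^{-82n}$.

An extreme point $x'$ of $Q'$ is the unique maximizer over $Q'$ of some linear function. A basis that is optimal for this function over $Q$ remains primal and dual feasible for $Q'$, and so determines $x'$. Thus every extreme point of $Q'$ is within $\beta^{-82n}$ of an extreme point of $Q$.

*The side constraints and the objective.* The origin lies in $Q'$ and is extreme in $H$, so it is extreme in $Q'$. Let $x^*$ be an extreme point of $Q$ within $\beta^{-82n}$ of the origin. Define

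$$P_0=\big(\operatorname{conv}(G_1\cup\dots\cup G_k)\big)^p,\qquad P=\operatorname{conv}(\{x^*\}\cup P_0),\qquad cx=-\sum_i\xi_i .$$

The polytope $P_0$ has at most $2nk$ facets. Each facet hyperplane of $P$ contains either a facet of $P_0$, or $x^*$ and a ridge of $P_0$. So $P$ has at most $(2nk)^2$ facets, and the whole problem has encoding length $N^{O(1)}$.

The corners of the $G_j$ have half-integer coordinates and are interior to $G$. Hence $g_j\ge1/2>\varepsilon\varphi_j$ on $P_0$. It follows that $u>0$ at every point of $P$ other than $x^*$. Thus $P\subset Q$, and $x^*$ is the only feasible point. We have $c_0=-p(k+1/2)$ and $|c^*|<p/2$, so

$$c^*-c_0>pk. \tag{8}$$

*Part (a).* We claim that every $N$-set $T$ meets the union of the cells in a set of volume less than $k^{n/4}\lambda^p$. Otherwise $T$ satisfies the hypotheses of Lemma 1. By Lemmas 1 and 2, it then contains the ball of radius $\beta^{-3n}$ about a marked point. By Lemma 3 and the choice of $\delta$, an extreme point of $Q$ lies within $2\beta^{-82n}$ of this marked point. That extreme point is interior to $T$, which is impossible because $T$ is free.

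Now consider the $(k/N)^p$ cells whose indices satisfy $J_i>k-k/N$ for all $i$. By (8), their points satisfy

$$cx\le c_0+pk/N<c_0+(c^*-c_0)/N .$$

In a derivation that closes the fraction $1/N$ of the gap, such a point lies in the region of the root but in the region of no leaf. Following it down the tree, we find that it lies in one of the named sets. The named sets therefore cover these cells, and their number exceeds

$$\frac{(k/N)^p\lambda^p}{k^{n/4}\lambda^p}=\frac{k^{n/4}}{N^{n/2}}=N^{3n}.$$

*Part (b).* Let $i$ be one of the $m-n$ indices with $u_i(x^*)>0$. Then $u_i>0$ on $P$, so the maximum $\zeta$ of $z_i$ over the current relaxation of (2) is less than 1. If $\zeta=0$, no cut is needed. Otherwise $z_i$ is basic in a tableau that is optimal for maximizing $z_i$, and its row reads

$$z_i=\zeta-\sum_j\alpha_jt_j,\qquad\alpha_j\ge0.$$

The Gomory mixed integer cut from this row, with the $t_j$ treated as continuous, is $\sum_j\alpha_jt_j/\zeta\ge1$. This is the inequality $z_i\le0$.

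After at most $m-n$ such cuts, the constraint $\sum z_i\ge n$ forces the remaining $n$ variables $z_i$ to equal 1. The corresponding $u_i$ then vanish, and $x=x^*$. ∎

## 6. Special Structures and an Upper Bound

Some restriction on the number of facets in Theorem 1(a) is unavoidable. In our problems $Q$ is itself an $m$-set, and $\operatorname{conv}(P\setminus\operatorname{int}Q)=\{x^*\}$. Moreover, $Q$ is exactly the set prescribed in Section 5 of [13] at every primal feasible basic solution other than $x^*$. That set therefore contains all the information needed. The loss comes from using it one tableau cone at a time, and no other free set repairs the loss.

We next show that the number of cuts in Theorem 1 has the largest possible form. The argument simulates extreme point ranking [19] by convexity cuts.

**Theorem 2.** *For every problem (1), there is a sequence of at most $2|Q^*|$ convexity cuts, each from a primal feasible tableau and a free slab, after which the relaxed problem has value $c^*$, or is infeasible if (1) is infeasible.*

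**Proof.** Let $X$ denote the current relaxed region. We stop if it becomes empty.

We use one operation repeatedly. Let $w$ be a row vector, put $\gamma_0=\min_Xwx$, and let $\gamma>\gamma_0$. Suppose no point of $Q^*$ satisfies $\gamma_0\le wx<\gamma$. Then the slab $\gamma'\le wx\le\gamma$ is free for $\gamma'$ slightly below $\gamma_0$. Its convexity cut from a tableau optimal for minimizing $wx$, with the edges fully extended, is $wx\ge\gamma$.

Let $\Delta$ be the least positive difference between values of $cx$ on $Q^*$, or 1 if there is none. Choose $w$ to take distinct values on $Q^*$ and to satisfy $|(w-c)x|<\Delta/2$ on $Q$. List $Q^*$ as $x^1,x^2,\dots$ in increasing order of $wx$. Then $cx^1\le cx^2\le\cdots$, and initially $wx\ge wx^1$ on $X$.

Suppose that $wx\ge wx^i$ on $X$ and that $x^i\notin P$. Some row $a$ of $A$ satisfies $a(x-x^i)<0$ on $X$. For small $\theta>0$, the vector $w'=w+\theta a$ orders $Q^*$ as $w$ does, and $\min_Xw'x>w'x^{i-1}$ if $i>1$. So at most one cut establishes $w'x\ge w'x^i$, which implies $wx>wx^i$ on $X$. If $x^i$ is the last point, $X$ is now empty. Otherwise at most one more cut establishes $wx\ge wx^{i+1}$.

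If some $x^i$ lies in $P$, the first such point is optimal. After at most $2(i-1)$ cuts we have $wx\ge wx^i$ on $X$, and hence $cx>c^*-\Delta$. At most one further cut gives $cx\ge c^*$. ∎

For pure 0-1 problems, Theorem 2 shows that $2^{n+1}$ convexity cuts always suffice. The superexponential behavior in Theorem 1 is thus a consequence of allowing a general polytope $Q$.

In general $|Q^*|\le m^n$. Taking $N=\lfloor m^{1/C}\rfloor$ in Theorem 1, we obtain the following.

**Corollary.** *Let $n$ be a positive multiple of 32 and let $m\ge(n+1)^C$. Among problems (1) in which $Q$ has at most $m$ inequalities, the worst-case length of a shortest sequence of convexity cuts from free sets that raises the relaxed value to $c^*$ lies between $m^{n/C}$ and $2m^n$. The lower bound holds for problems whose 0-1 formulations are solved by fewer than $m$ Gomory cuts.*

## 7. Examples

The first example shows the covering argument on a small scale. Let $Q=[0,1]^n$ and $P=[1/4,3/4]^n$, so that (1) is infeasible. At every primal feasible tableau, the basic rule of [13] takes $R=Q$. Each cut then removes part of a simplex contained in the cube. By Hadamard's inequality, as in the familiar bound for triangulations of the cube [16], this simplex has volume at most

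$$\frac{(n+1)^{(n+1)/2}}{2^n\,n!}.$$

Since $P$ has volume $2^{-n}$, at least $n!/(n+1)^{(n+1)/2}$ of these cuts are needed. For $n=30$ this exceeds $10^9$.

Here the strengthening in Section 7 of [13] removes the difficulty. The slab $0\le x_1\le1$, used at the point $(1/4,\dots,1/4)$, gives the cut $x_1\ge1$ and proves infeasibility at once. Theorem 1 shows that such a remedy need not exist.

The second example illustrates Section 5. In the unit cube of $R^3$, replace $x_3\ge0$ by

$$x_3\ge\varepsilon\sum_{\gamma\in\{1/3,\,2/3\}}\big[\max(0,x_1-\gamma)+\max(0,x_2-\gamma)\big].$$

This amounts to nine linear inequalities. For small $\varepsilon$, it creates the extreme points

$$(\tfrac13,\tfrac13,0),\quad(\tfrac23,\tfrac13,\tfrac\varepsilon3),\quad(\tfrac13,\tfrac23,\tfrac\varepsilon3),\quad(\tfrac23,\tfrac23,\tfrac{2\varepsilon}3)$$

next to the four marked points of the bottom facet. When $s$ bent facets meet, their inequalities are merely added together, while their break hyperplanes intersect in exponentially many points.

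The slab $1/3\le x_1\le2/3$ is still free in this example, because the face has only as many forms as it has dimensions. This is why each face in Section 5 receives $2n$ forms: those in which a given set is thin can be discarded.

## FOOTNOTES

¹ Sen and Sherali [21] study the convergence of cutting plane methods for nonconvex problems of this kind. Balas and Kis [2] show that a cut from a disjunction with several terms need not be a standard intersection cut. Coverings by split sets are also used as a measure of proof size in [3].

² The count in Step 1 of Lemma 1 is in the spirit of Elekes [9]. Lemma 2 is related to the Danzer–Rogers problem of meeting all convex sets of a given volume, where the reduction to ellipsoids and the use of random points are standard [17, 22]. The additional requirement here is that the points be intersections of polynomially many hyperplanes. The removal of a largest thin set adapts the density restoring argument of [15]. The construction is probabilistic, and the constant $C$ that it gives is very large. We have not tried to reduce it.

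³ Theorem 1(a) applies without change for every $q$ with $1\le q\le n$. Our $P$ meets the boundary of $Q$ only at $x^*$, and a convex set whose interior avoids the $(n-q)$-dimensional faces is free.

⁴ The general convexity cut lemma also allows a set that avoids only $P\cap Q^*$. Under that reading the half space $cx\le c^*$ would finish the problem in one cut, but verifying that it is admissible is the original problem. Cuts that use a limited number of the side constraints are covered by step 2 of Section 3.
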